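\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\NN}{\mathcal N}
\newcommand{\TW}{T_{\mathrm W}}
\newcommand{\Ts}{T_{\mathrm s}}
\newcommand{\FL}{F_{\mathrm L}}
\newcommand{\Exc}{E_{\mathrm{xc}}}
\newcommand{\dd}{\,\mathrm d}
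\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\err}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Nearsightedness and size transfer in DFT]
{Optimal nearsightedness and size transfer for the grand-canonical
density functional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the exact grand-canonical density functional of electrons
with Coulomb repulsion is the sum of the Hartree energy, the integral of
an energy density that sees the density $\rho$ only within distance $R$,
and a remainder bounded by $CR^{-1}\int(\rho+\rho^{4/3})$. This holds for
all $R\ge4$ and every density of finite kinetic energy, without
regularization, a spectral gap, or slow variation. In the worst case over
densities, the rate $R^{-1}$ cannot be improved, even by nonlocal terms of
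any fixed body order. The optimal rate is also $R^{-1}$ for the
exchange--correlation energy, and it is $R^{-2}$ for the noninteracting
kinetic energy. For the canonical Lieb functional, the upper bound holds
with the additional error
$CN^{-1/70}\int(\rho+\rho^{5/3}+|\nabla\sqrt\rho|^2)$.
In the grand-canonical setting, we deduce that the worst-case error of any
model of range $R$, measured relative to $\int(\rho+\rho^{4/3})$, is at
most a constant times its worst-case error on cubes of side $8R$. On
classes of densities whose square roots are uniformly locally precompact
in $H^1$, we obtain networks with exact Hartree and von Weizs\"acker terms
whose size and number of training samples do not depend on the number of
electrons.
\end{abstract}

\maketitle

\section{Introduction}

In density-functional theory (DFT), one universal functional of the
electron density determines the ground-state energy in every external
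potential \cite{HK,Lieb83}. Most approximations of it rest on a locality
assumption. Once the Hartree energy is removed, the energy near a point
should depend mainly on the density near that point. This is a form of
Kohn's nearsightedness principle \cite{Kohn,PK}. Learned functionals often
build it in through a finite receptive field, so that they can be fitted on
small systems and evaluated on large ones \cite{Nagai,IHH}.

Laestadius and Oster \cite{LO} showed that the Moreau--Yosida regularized
functional can be approximated by convex networks, uniformly on any compact
set of densities. Their network depends on that set. Since a compact set
has bounded mass, the result gives no information about larger systems.
They also stress that a good fit at sampled densities need not control the
error elsewhere. This leaves two questions. How far must a functional see
in order to reach a given accuracy per electron? And does accuracy on small
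systems force accuracy on large ones?

The closest earlier result is the justification of the local density
approximation by Lewin, Lieb and Seiringer \cite{LLS}. They bound the
grand-canonical functional from above and from below by averaged sums over
tetrahedra, and they match the two bounds for slowly varying densities.
Their final estimate contains gradient terms with large coefficients, so it
does not give an arbitrarily small error per electron for the density of a
given molecule or crystal. Related work treats short-range interactions
\cite{Mietzsch} and thermodynamic limits of electron gases
\cite{CL,Csirik}. The learning guarantees of \cite{Huang,Lewis} concern
ground-state observables of gapped lattice systems with short-range
interactions.

This paper answers both questions, in the worst case over densities, for
the grand-canonical Coulomb functional $F$. Let $D$ be the Hartree energy.
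For every $R\ge4$ we construct a function $f_R$ of the density in the ball
of radius $R$ such that
\begin{equation}\label{eq:intro}
 0\le D(\rho)+\int_{\RR^3}f_R\bigl(\rho(y+\cdot)\bigr)\dd y-F(\rho)
 \le\frac CR\int_{\RR^3}\bigl(\rho+\rho^{4/3}\bigr)
\end{equation}
whenever $\sqrt\rho\in H^1(\RR^3)$. The constant is universal and the power
of $R$ is optimal.

The main step is to join correlated fermionic states on \emph{overlapping}
regions while keeping the density exactly. We apply localization in Fock
space \cite{Lewin} to the adjoint of the usual localization map. The regions
then interact only through the Hartree term and an exchange term of
favorable sign. Consequently, the same local problem appears in the upper
and the lower bound. With constant weights, this way of mixing fermionic
states goes back to Hudson \cite{Hudson}. For the opposite bound we adapt
the sliding method of Conlon, Lieb and Yau \cite{CLY} and of Graf and
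Schenker \cite{GS}.

\subsection*{Contributions}
\noindent Errors are measured relative to $\int(\rho+\rho^{4/3})$, and
functionals are grand-canonical unless stated otherwise.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \emph{Nearsightedness.}
We prove \eqref{eq:intro} with an approximation that is convex and
invariant under rigid motions. The rate is $R^{-1}$ for the
exchange--correlation energy and $R^{-2}$ for the noninteracting kinetic
energy (Theorem~\ref{thm:near}). The canonical Lieb functional is covered
up to an additional error, which is small compared with
$\int(\rho+\rho^{5/3}+|\nabla\sqrt\rho|^2)$ for large particle number
(Proposition~\ref{prop:canonical}).
\item \emph{Optimality.}
These worst-case rates cannot be improved by terms that couple any fixed
number of balls of radius $R$ at arbitrary distances
(Theorem~\ref{thm:optimal}).
\item \emph{Size transfer.}
For every model of range $R\ge4$, the largest error over all densities is
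at most a constant times the largest error over densities supported in
cubes of side $8R$ (Theorem~\ref{thm:transfer}). No regularity of the model
is assumed.
\item \emph{Learning from fragments.}
Suppose that the square roots of the densities are uniformly locally
precompact in $H^1$. A single network of the type in \cite{LO}, applied to
fragments and combined with exact Hartree and von Weizs\"acker terms, then
approximates the unregularized functional at all system sizes. The number
of training fragments does not depend on the size
(Theorem~\ref{thm:learning}).
\end{enumerate}

Section~\ref{sec:abstract} treats finite-range functionals in general.
Section~\ref{sec:dft} states the results for DFT, and
Section~\ref{sec:proofs} contains all proofs.

\section{Abstract locality framework}\label{sec:abstract}

\subsection{Finite-range functionals}

We work with the set of densities and the weight
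\[
 \cI=\{\rho\ge0:\sqrt\rho\in H^1(\RR^3)\},
 \qquad
 \cM(\rho)=\int_{\RR^3}\bigl(\rho+\rho^{4/3}\bigr).
\]
A functional $G:\cI\to\RR$ has \emph{range $R$ and body order $k$} if
\[
 G(\rho)=\int_Z g(z,\rho)\dd z
\]
for some $\sigma$-finite measure space $Z$ and some $g$ with the following
properties. The function $g(\cdot,\rho)$ is integrable for every
$\rho\in\cI$, one has $g(z,0)=0$, and $g(z,\rho)$ depends only on the
restriction of $\rho$ to a union of $k$ open balls of radius $R$ determined
by $z$. The words \emph{range $R$} alone mean $k=1$. We require neither
continuity nor translation invariance.

Semilocal functionals that are integrable on $\cI$ have every range. A
convolutional network with an integrable output that vanishes on the vacuum
has range equal to the radius of its receptive field. By splitting space
into small cubes, one sees that
\[
 \TW(\rho)=\int|\nabla\sqrt\rho|^2
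 \qquad\text{and}\qquad
 D(\rho)=\frac12\iint\frac{\rho(x)\rho(y)}{|x-y|}\dd x\dd y
\]
have body orders one and two, respectively, for every $R>0$.

For $H:\cI\to\RR$, we put
\[
 \err H_\Lambda=\sup_\rho\frac{|H(\rho)|}{\cM(\rho)},
\]
where $\rho\ne0$ runs over the densities supported in some axis-parallel
cube of side $\Lambda$. For $\Lambda=\infty$ there is no condition on the
support. Our lower bounds use the following identity.

\begin{proposition}\label{prop:alternating}
Let $\rho_S=\rho_\varnothing+\sum_{i\in S}\sigma_i\in\cI$ for
$S\subset\{0,\ldots,k\}$, where the supports of the $\sigma_i$ have mutual
distances greater than $2R$. If $G$ has range $R$ and body order $k$, then
$\sum_S(-1)^{|S|}G(\rho_S)=0$.
\end{proposition}

\subsection{Fragments and an abstract error estimate}\label{sec:fragments}

Fix $L>0$. A \emph{box} is a set $Q=\prod_{i=1}^3[La_i,Lb_i]$ with
$a_i\in\mathbb Z$ and $b_i-a_i\in\{1,2\}$. With
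$\vartheta(t)=\min\{1,4t_+\}^2$, define
\[
 \theta_Q(x)=\prod_{i=1}^3\vartheta(x_i/L-a_i)\,\vartheta(b_i-x_i/L),
 \qquad s_Q=\prod_{i=1}^3(-1)^{b_i-a_i}.
\]
We call $\theta_Q\rho\in\cI$ a \emph{fragment} of $\rho$. At each point at
most $27$ of the functions $\theta_Q$ are nonzero, so
\begin{equation}\label{eq:overlap}
 \sum_Q\cM(\theta_Q\rho)\le27\,\cM(\rho).
\end{equation}
The \emph{patched} version of a functional $G$ is
\[
 (\cP_LG)(\rho)=\sum_Qs_Q\,G(\theta_Q\rho).
\]
This pattern of signs is that of the fragment method of Wang, Zhao and Meza
\cite{WZM}.

\begin{theorem}\label{thm:abstract}
Let $L\ge4R$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $G$ has range $R$, then the series $\cP_LG$ converges absolutely
and equals $G$.
\item Let $\Theta:\cI\to\RR$ satisfy $|\Theta-\cL|\le a\cM$ for some $\cL$
of range $L/4$. Then $|\Theta-\cP_L\Theta|\le28a\cM$. Moreover, every $G$
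of range $R$ satisfies
\[
 |G(\rho)-\Theta(\rho)|
 \le\sum_Q|G(\theta_Q\rho)-\Theta(\theta_Q\rho)|+28a\,\cM(\rho),
 \qquad\rho\in\cI.
\]
\end{enumerate}
\end{theorem}

Thus one accurate finite-range approximation of $\Theta$ is enough to
control every other finite-range model by its errors on fragments.

\section{Application to the exact functionals}\label{sec:dft}

\subsection{States and functionals}

We consider fermions in $\RR^3$ with $q\ge1$ spin states. Constants $C$ and
$c$ depend at most on $q$ unless indicated otherwise. A \emph{state}
$\Gamma$ is a density matrix on fermionic Fock space that commutes with the
particle number and has finite mean particle number, kinetic energy and
repulsion. We write $\gamma_\Gamma$ for its one-body density matrix,
$\rho_\Gamma$ for its density and $\rho^{(2)}_\Gamma$ for its pair density,
so that
\[
 T(\Gamma)=\Tr(-\Delta)\gamma_\Gamma,\qquad
 W(\Gamma)=\frac12\iint\frac{\rho^{(2)}_\Gamma(x,y)}{|x-y|}\dd x\dd y.
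\]
For $\rho\in\cI$, define
\begin{align*}
 F(\rho)&=\inf_{\rho_\Gamma=\rho}\{T(\Gamma)+W(\Gamma)\},
 &\Phi&=F-D,\\
 \Ts(\rho)&=\inf_{\rho_\Gamma=\rho}T(\Gamma),
 &\Exc&=\Phi-\Ts.
\end{align*}
If $\int\rho=N\in\mathbb N$, restricting the first infimum to $N$-particle
states gives the canonical Lieb functional $\FL(\rho)$.

We use the following facts from \cite{LLSreview,LLS}. The infima defining
$F$ and $\Ts$ are attained. Both functionals, extended by $+\infty$, are
convex and lower semicontinuous on $X=L^1\cap L^3$, and
\begin{equation}\label{eq:apriori}
 \TW\le\Ts\le F\le\Ts+D,\qquad
 \Ts\le C\cA,\qquad
 \cA(\rho)=\int\bigl(\rho+\rho^{5/3}+|\nabla\sqrt\rho|^2\bigr).
\end{equation}
Every $\rho\in\cI$ is the density of a quasi-free state, and such a state
has $\rho^{(2)}_\Gamma\le\rho\otimes\rho$. Finally, mixing a one-particle
state with the vacuum shows that
\begin{equation}\label{eq:light}
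 F(\rho)=\TW(\rho)\qquad\text{if }\textstyle\int\rho\le1.
\end{equation}

\subsection{Nearsightedness and its optimal rate}\label{sec:near}

Let $C_\Gamma=\rho^{(2)}_\Gamma-\rho_\Gamma\otimes\rho_\Gamma$. For a
bounded real Lipschitz function $\chi$ and $0\le\lambda\le1$, put
\begin{align*}
 \cE_\lambda(\Gamma;\chi)
 &=\Tr(-\Delta)\chi\gamma_\Gamma\chi
 +\frac\lambda2\iint\frac{\chi(x)^2\chi(y)^2}{|x-y|}\,C_\Gamma(x,y)\dd x\dd y,\\
 e_\lambda(\chi,\rho)&=\inf_{\rho_\Gamma=\rho}\cE_\lambda(\Gamma;\chi).
\end{align*}
Our approximations are the averages
\begin{equation}\label{eq:L}
 \cL_{\chi,\lambda}(\rho)=\frac1{\norm\chi_{L^2}^2}\int_{\RR^3}\int_{O(3)}
 e_\lambda(\chi_{O,y},\rho)\dd O\dd y,
 \qquad\chi_{O,y}(x)=\chi\bigl(O(x-y)\bigr),
\end{equation}
where $\dd O$ is normalized Haar measure. They are invariant under rigid
motions.

\begin{theorem}[Nearsightedness]\label{thm:near}
For every $R\ge4$ there are functionals $\cL_R$ and $\mathcal T_R$ of range
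$R$, both of the form \eqref{eq:L}, such that every $\rho\in\cI$ satisfies
\begin{align}
 0\le D(\rho)+\cL_R(\rho)-F(\rho)&\le\frac CR\,\cM(\rho),\label{eq:main}\\
 0\le\mathcal T_R(\rho)-\Ts(\rho)&\le\frac{3\pi^2}{R^2}\int\rho.\label{eq:kin}
\end{align}
The constant $C$ is universal, and $D+\cL_R$ and $\mathcal T_R$ are convex.
In particular, $|\Exc-(\cL_R-\mathcal T_R)|\le CR^{-1}\cM$.
\end{theorem}

The inner integral in \eqref{eq:L}, with its normalization, is the function
$f_R$ in \eqref{eq:intro}. In the rest of this section,
\begin{equation}\label{eq:targets}
 (\Theta,\alpha)\in\{(\Phi,1),\ (\Exc,1),\ (\Ts,2)\}.
\end{equation}

\begin{theorem}[Optimality]\label{thm:optimal}
For every $k\ge2$ there is $c_k>0$ such that, for $R\ge4$, every $G$ of
range $R$ and body order at most $k$ satisfies
\[
 \err{G-\Theta}_{(3k+2)R}\ge c_kR^{-\alpha}.
\]
For $\Theta=\Phi$ and $\Theta=\Exc$, the same lower bound holds for the
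supremum of $|G-\Theta|/\cM$ over the densities whose mass is an integer
larger than any prescribed number.
\end{theorem}

Hence the receptive field needed for worst-case accuracy $\delta$ is of
order $\delta^{-1}$ for $\Exc$, but only of order $\delta^{-1/2}$ for $\Ts$.
The densities used for $\Phi$ and $\Exc$ consist of separated fractional
charges, as in the delocalization error \cite{CMY}. The theorem does not
exclude faster rates on special classes of densities.

\begin{proposition}\label{prop:canonical}
If $\rho\in\cI$ has integer mass $N\ge1$, then
$0\le\FL(\rho)-F(\rho)\le CN^{-1/70}\cA(\rho)$. Consequently, for $R\ge4$,
\[
 |\FL(\rho)-D(\rho)-\cL_R(\rho)|\le CR^{-1}\cM(\rho)+CN^{-1/70}\cA(\rho).
\]
\end{proposition}

We have not optimized the power of $N$.

\subsection{Transfer from small to large systems}\label{sec:transfer}

\begin{theorem}[Size transfer]\label{thm:transfer}
Let $(\Theta,\alpha)$ be as in \eqref{eq:targets}.
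\begin{enumerate}[label=\textup{(\roman*)}]
\item For $L\ge16$ and $\rho\in\cI$,
\[
 \Bigl|\Theta(\rho)-\sum_Qs_Q\,\Theta(\theta_Q\rho)\Bigr|
 \le CL^{-\alpha}\cM(\rho).
\]
\item If $G$ has range $R\ge4$ and $L\ge4R$, then for every $\rho\in\cI$,
\[
 |G(\rho)-\Theta(\rho)|
 \le\sum_Q|G(\theta_Q\rho)-\Theta(\theta_Q\rho)|+CL^{-\alpha}\cM(\rho).
\]
\item If $G$ has range $R\ge4$, then
\[
 \err{G-\Theta}_\infty\le C\,\err{G-\Theta}_{8R}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The constants do not depend on the architecture, the weights or the
training of $G$. The test set in (iii) consists of all densities in the
cubes, including those of fractional mass and those that are not
ground-state densities. For a particular large system, (ii) requires only
its own fragments.
\end{remark}

An error bound of this type survives minimization over all densities.
Consider $J$ nuclei at distinct points $y_a$ with charges $0<Z_a\le Z$. Let
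$v(x)=-\sum_aZ_a/|x-y_a|$, let $U$ be the nuclear repulsion, and let
\[
 E_\nu(v)=\inf\Bigl\{F(\rho)+\int v\rho:\rho\in\cI,\ \int\rho=\nu\Bigr\}.
\]

\begin{corollary}\label{cor:energy}
Let $|\widehat F-F|\le\eta\cM$ on $\cI$ with $\eta\le1$, and define
$\widehat E_\nu$ with $\widehat F$ in place of $F$. Then
\[
 |\widehat E_\nu(v)-E_\nu(v)|
 \le\eta\bigl(C_{Z,q}(\nu+J)+(E_\nu(v)+U)_+\bigr),\qquad\nu>0.
\]
\end{corollary}

\subsection{Networks trained on fragments}\label{sec:learning}

Call $\cC\subset\cI$ \emph{locally precompact} if the restrictions to the
unit ball of the functions $\sqrt\rho(y+\cdot)$, with $\rho\in\cC$ and
$y\in\RR^3$, form a precompact set in $H^1$. It suffices that $\sqrt\rho$
be uniformly bounded in $H^s$ on unit balls for some $s>1$. Such a class may
contain nuclear cusps and densities of arbitrarily large mass.

Let $F^\epsilon(\rho)=\inf_{\sigma\in X}\{F(\sigma)
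+\norm{\rho-\sigma}_X^2/(2\epsilon)\}$. This envelope is finite, convex and
continuous, and it increases to $F$ as $\epsilon\downarrow0$
\cite[Section~2.2]{LO}. Let $h_\sigma$ be any continuous affine function
that supports $F^\epsilon$ at $\sigma$. Given training densities
$\sigma_1,\ldots,\sigma_M$, we use the network of \cite{LO} with $\TW$ as
one additional feature:
\[
 \NN=\max\{\TW,h_{\sigma_1},\ldots,h_{\sigma_M}\}.
\]
It is convex and satisfies $0\le\NN\le F$. Write $\rho_Q$ for the fragment
$\theta_Q\rho$, translated so that the lower corner of $Q$ is the origin,
and set
\[
 F_\NN(\rho)=D(\rho)+\sum_Qs_Q\bigl(\NN(\rho_Q)-D(\rho_Q)\bigr).
\]
By \eqref{eq:light}, $\NN$ is exact on fragments of mass at most one. We
call the other fragments \emph{heavy}. For a Borel probability measure $\mu$
on $\cC$ with $\int\cM\dd\mu<\infty$, define the probability measure
$\pi_\mu$ by
\[
 \pi_\mu(A)\propto\int\#\{Q:\rho_Q\in A\text{ and }\rho_Q\text{ is heavy}\}
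 \dd\mu(\rho).
\]
If heavy fragments almost surely do not occur, no training is needed.

\begin{theorem}\label{thm:learning}
Let $\cC$ be locally precompact and $\delta>0$. There are $L$, $\epsilon$
and $M_0$, depending only on $\cC$, $\delta$ and $q$, with the following
properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Some choice of at most $M_0$ fragments of densities in $\cC$ gives
$|F_\NN-F|\le\delta\cM$ on all of $\cC$.
\item Let $\mu$ be as above and $0<\beta<1$. If $M\ge M_0\log(2/\beta)$
training fragments are drawn independently from $\pi_\mu$, then, with
probability at least $1-\beta$,
\[
 \int|F_\NN-F|\dd\mu\le\delta\int\cM\dd\mu.
\]
\end{enumerate}
One can take $L=\max\{16,C/\delta\}$.
\end{theorem}

The target is the unregularized functional. Regularization serves only to
bound the slopes of the affine pieces. The number $M_0$ comes from
compactness and we do not estimate it. Because of the signs $s_Q$, the
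functional $F_\NN$ need not be convex.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:abstract}}

\begin{proof}[Proof of Proposition~\ref{prop:alternating}]
Fix $z$. Each of its $k$ balls meets at most one of the $k+1$ supports, so
some $\sigma_i$ is not seen. The terms $g(z,\rho_S)$ and
$g(z,\rho_{S\cup\{i\}})$ cancel for every $S\not\ni i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
In units of $L$, each coordinate projection of a ball of radius $R$ lies in
an interval $(m-\frac34,m+\frac34)$ with $m\in\mathbb Z$. On this interval,
the factor $\vartheta(t-a)\vartheta(b-t)$ equals
\[
\begin{array}{ll}
 1&\text{for }[a,b]=[m-1,m+1],\\
 \vartheta(m-t)&\text{for }[a,b]=[m-2,m]\text{ and }[m-1,m],\\
 \vartheta(t-m)&\text{for }[a,b]=[m,m+2]\text{ and }[m,m+1],
\end{array}
\]
and it vanishes otherwise. In each of the last two rows, the two intervals
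have opposite signs. Summing over one coordinate at a time gives
\begin{equation}\label{eq:patch}
 \sum_Qs_Q\,g(z,\theta_Q\rho)=g(z,\rho).
\end{equation}
Sort the boxes into finitely many classes by their shape and by
$(a_1,a_2,a_3)$ modulo $3$. Boxes in one class have distance at least
$L>2R$. The sum $\sigma$ of their fragments belongs to $\cI$, and
$\sum_Q|g(z,\theta_Q\rho)|=|g(z,\sigma)|$ when $Q$ runs over that class. We
may therefore integrate \eqref{eq:patch} term by term, which proves (i).

For (ii), put $H=\Theta-\cL$. By (i), $\Theta-\cP_L\Theta=H-\cP_LH$, which
is bounded by $28a\cM$ because of \eqref{eq:overlap}. The last assertion
follows from $G-\Theta=\cP_L(G-\Theta)-(\Theta-\cP_L\Theta)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:near}}

For a radial kernel with $|w(r)|\le C/r$, write
\[
 I_\Gamma[w]=\frac12\iint w(|x-y|)\,C_\Gamma(x,y)\dd x\dd y,
 \qquad I(\Gamma)=I_\Gamma[1/r]=W(\Gamma)-D(\rho_\Gamma).
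\]
These integrals converge absolutely.

\begin{lemma}[Gluing]\label{lem:glue}
Let $\Gamma_1,\ldots,\Gamma_J$ be states, and let $\chi_1,\ldots,\chi_J$ be
real Lipschitz functions with $\sum_j\chi_j^2\le1$. Put
$g_j=\chi_j\gamma_{\Gamma_j}\chi_j$. There is a state $\Gamma$ with
$\gamma_\Gamma=\sum_jg_j$ and
\begin{equation}\label{eq:pair}
 C_\Gamma(x,y)=\sum_j\chi_j(x)^2\chi_j(y)^2\,C_{\Gamma_j}(x,y)
 -\sum_{j\ne k}\tr\bigl(g_j(x,y)g_k(y,x)\bigr),
\end{equation}
where $\tr$ is the trace over spin. For $0\le\lambda\le1$, it satisfies
\begin{equation}\label{eq:glue}
 T(\Gamma)+\lambda I(\Gamma)\le\sum_j\cE_\lambda(\Gamma_j;\chi_j).
\end{equation}
\end{lemma}

\begin{proof}
We recall localization in Fock space \cite{Lewin}. A contraction
$B:\mathfrak h'\to\mathfrak h$ defines the isometry
$\psi\mapsto B\psi\oplus(1-B^*B)^{1/2}\psi$. Second quantize it, identify
$\mathcal F(\mathfrak h\oplus\mathfrak h')$ with
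$\mathcal F(\mathfrak h)\otimes\mathcal F(\mathfrak h')$, and trace out the
second factor. This sends density matrices on $\mathcal F(\mathfrak h')$ to
density matrices on $\mathcal F(\mathfrak h)$ and preserves commutation with
the particle number. Normal-ordered expectations in the image are obtained
by replacing each annihilation operator $a(f)$ with $a(B^*f)$.

Take $\mathfrak h=L^2(\RR^3;\mathbb C^q)$, $\mathfrak h'=\mathfrak h^J$ and
$B(\psi_1,\ldots,\psi_J)=\sum_j\chi_j\psi_j$, so that
$BB^*=\sum_j\chi_j^2\le1$. Let $\Gamma$ be the image of
$\Gamma_1\otimes\cdots\otimes\Gamma_J$. Then $a(x)$ is replaced with
$\sum_j\chi_j(x)a_j(x)$. Each factor commutes with its own particle number,
so $\gamma_\Gamma=\sum_jg_j$.

The pair densities are locally integrable because the repulsions are
finite, and we may compute on bounded sets. With spin indices suppressed,
the expectation of $a_j^*(x)a_k^*(y)a_l(y)a_m(x)$ vanishes except in three
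cases. If all indices agree, it is the pair density of $\Gamma_j$. If
$j=m\ne k=l$, it is $\rho_{\Gamma_j}(x)\rho_{\Gamma_k}(y)$. If $j=l\ne k=m$,
it is $-\gamma_{\Gamma_j}(y,x)\gamma_{\Gamma_k}(x,y)$. This proves
\eqref{eq:pair}.

Each exchange term is bounded in modulus by $\rho_\Gamma(x)\rho_\Gamma(y)$,
so $W(\Gamma)<\infty$. For $p\in\RR^3$,
\begin{equation}\label{eq:exchange}
 \iint e^{ip\cdot(x-y)}\tr\bigl(g_j(x,y)g_k(y,x)\bigr)\dd x\dd y
 =\Tr\bigl(e^{ip\cdot x}g_je^{-ip\cdot x}g_k\bigr)\ge0.
\end{equation}
The Coulomb kernel is a positive superposition of Gaussians, and each
Gaussian is a positive superposition of plane waves. Hence the last sum in
\eqref{eq:pair} can only lower the energy, which gives \eqref{eq:glue}.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\chi$ be real and Lipschitz, with compact support in the open ball
$B_R(0)$. Suppose that some periodic family $(\chi_j)$ of its images under
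rigid motions satisfies $\sum_j\chi_j^2=1$. Define the radial function $h$ by
\[
 h(|x-x'|)=\norm\chi_{L^2}^{-2}\iint\chi_{O,y}(x)^2\chi_{O,y}(x')^2\dd O\dd y.
\]
Then $\cL_{\chi,\lambda}$ has range $R$, and every state $\Gamma$ with
density $\rho$ satisfies
\begin{equation}\label{eq:sandwich}
 \lambda\Phi(\rho)+(1-\lambda)\Ts(\rho)\le\cL_{\chi,\lambda}(\rho)
 \le T(\Gamma)+\frac{\norm{\nabla\chi}_{L^2}^2}{\norm\chi_{L^2}^2}\int\rho
 +\lambda I_\Gamma[h/r].
\end{equation}
The right-hand side is the average of $\sum_j\cE_\lambda(\Gamma;\chi_j)$
over rigid motions of the family. Moreover, the functional
\begin{equation}\label{eq:convexpart}
 \cL_{\chi,\lambda}(\rho)
 +\frac\lambda2\iint\frac{h(|x-y|)}{|x-y|}\rho(x)\rho(y)\dd x\dd y
\end{equation}
is convex.
\end{lemma}

\begin{proof}
Suppose that $\rho=\rho'$ on $B_R(0)$. Choose Lipschitz functions with
$\zeta_1^2+\zeta_2^2=1$, $\zeta_1=1$ on $\supp\chi$, and
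$\supp\zeta_1\subset B_R(0)$. Use them to glue a state $\Gamma$ of density
$\rho$ to any state of density $\rho'$. The result has density $\rho'$. On
$\supp\chi\times\supp\chi$, its one-body matrix and pair density agree with
those of $\Gamma$. Hence $e_\lambda(\chi,\rho')\le e_\lambda(\chi,\rho)$,
and equality follows by symmetry. Also $e_\lambda(\chi,0)=0$.

Let $t_\Gamma\ge0$ be the kinetic energy density of $\Gamma$. Then
\begin{equation}\label{eq:IMS}
 \Tr(-\Delta)\chi\gamma_\Gamma\chi
 =\int\bigl(\chi^2t_\Gamma+|\nabla\chi|^2\rho+\chi\nabla\chi\cdot\nabla\rho\bigr),
\end{equation}
where $t_\Gamma$, $\rho$ and $\nabla\rho$ are integrable. Thus
$\cE_\lambda(\Gamma;\chi_{O,y})$ is continuous in $(O,y)$, and its infimum
over $\Gamma$ is measurable. The bounds
$-D(\chi^2\rho)\le e_\lambda(\chi,\rho)\le\cE_\lambda(\Gamma;\chi)$ show
that it is integrable over $(O,y)$ and summable over $(\chi_j)$. So
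$\cL_{\chi,\lambda}$ has range $R$. The last term in \eqref{eq:IMS}
integrates to zero over translations, which gives the upper bound in
\eqref{eq:sandwich}.

For the lower bound, glue almost optimal states for
$e_\lambda(\chi_j,\rho)$, $j\le J$. The result has density
$\rho_J=\sum_{j\le J}\chi_j^2\rho$. Since
$T+\lambda I=\lambda(T+I)+(1-\lambda)T$, inequality \eqref{eq:glue} yields
\[
 \lambda\Phi(\rho_J)+(1-\lambda)\Ts(\rho_J)\le\sum_{j\le J}e_\lambda(\chi_j,\rho).
\]
Now $\rho_J\to\rho$ in $X$, where $D$ is continuous and $F$ and $\Ts$ are
lower semicontinuous. The inequality therefore holds for $\rho$ and the full
sum. It also holds for every rigid motion of the family. Average over $O(3)$
and over translations in a period cell. The family has $\norm\chi_{L^2}^{-2}$
members per unit volume, so the average of the sum is
$\cL_{\chi,\lambda}(\rho)$. The same averaging applies to
$\sum_j\cE_\lambda(\Gamma;\chi_j)$.

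Finally, $e_\lambda(\chi,\rho)+\lambda D(\chi^2\rho)$ is the infimum of a
linear function of $\Gamma$ under the linear constraint $\rho_\Gamma=\rho$.
It is convex in $\rho$, and \eqref{eq:convexpart} is its average.
\end{proof}

We next choose the cutoff. Let $\ell\ge1$ and
$\triangle=\{0\le x_1\le x_2\le x_3\le\ell\}$. Coordinate permutations and
translations by $\ell\mathbb Z^3$ of this simplex tile $\RR^3$. Fix a smooth
radial probability density $\varphi$ supported in the unit ball, and put
\begin{equation}\label{eq:chi}
 \chi=(1_\triangle*\varphi)^{1/2}.
\end{equation}
A smooth nonnegative function $f$ satisfies
$|\nabla f|^2\le2\norm{\nabla^2f}_\infty f$. Hence $|\nabla\chi|\le C$.
Since $\nabla\chi$ vanishes at distance greater than one from
$\partial\triangle$,
\begin{equation}\label{eq:grad}
 \norm{\nabla\chi}_{L^2}^2\le C\ell^{-1}\norm\chi_{L^2}^2.
\end{equation}
The following lemma is a smooth version of the Graf--Schenker inequality
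\cite{GS}; compare \cite{LLS}. Its first step is the maximal-function proof
of the Lieb--Oxford inequality from \cite{LSY}.

\begin{lemma}\label{lem:kernel}
Let $h$ correspond to \eqref{eq:chi}. There is a universal $A>0$ such that
the kernel $K(r)=(1+A/\ell-h(r))/r$ is of positive type and
\[
 I_\Gamma[K]\ge-C\ell^{-1}\cM(\rho_\Gamma)
\]
for every state $\Gamma$, with $C$ universal.
\end{lemma}

\begin{proof}
\emph{Step 1.} Write $\rho=\rho_\Gamma$. We show that
\begin{equation}\label{eq:LO}
 I_\Gamma[e^{-ar}/r]\ge-C\int\rho^{4/3},\qquad a\in\{0,1\}.
\end{equation}
With $g_{t,z}(x)=e^{-2t^2|x-z|^2}$ and a numerical constant $c>0$,
\[
 \frac{e^{-a|x-y|}}{|x-y|}
 =c\int_0^\infty t^3e^{-a^2/(4t^2)}\int_{\RR^3}g_{t,z}(x)g_{t,z}(y)\dd z\dd t.
\]
Fix $g=g_{t,z}$ and let $m=\int g\rho$. The integral of $g\otimes g$ against
$C_\Gamma$ is at least $-m^2$. It also equals
$\Var(\sum_ig(x_i))-\int g^2\rho$, so it is at least $-m$. Furthermore,
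$m\le Ct^{-3}\rho^*(z)$, where $\rho^*$ is the Hardy--Littlewood maximal
function. Thus $\int_0^\infty t^3\min\{m,m^2\}\dd t\le C\rho^*(z)^{4/3}$,
and the maximal inequality in $L^{4/3}$ proves \eqref{eq:LO}.

\emph{Step 2.} In barycentric coordinates, $\triangle\cap(\triangle+r\omega)$
is seen to be a homothetic copy of $\triangle$ with ratio
$(1-r\kappa(\omega)/\ell)_+$. Here $\omega$ is a unit vector, and $\kappa$
lies between two positive numerical constants. As functions on $\RR^3$, we
therefore have
\[
 h=h_0*\varphi*\varphi,\qquad
 h_0(r)=\frac1{4\pi}\int_{S^2}\bigl(1-r\kappa(\omega)/\ell\bigr)_+^3\dd\omega.
\]
The function $h_0$ is Lipschitz with constant $C/\ell$, and
$|\nabla^3h_0(x)|\le C/(\ell|x|^2)$ for $x\ne0$. The Lipschitz bound gives
$0\le1-h(0)\le C/\ell$. It also bounds the derivatives of $h$ of orders one
to three by $C/\ell$. For $r\ge4$, the bound on $\nabla^3h_0$ and the
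evenness of $\varphi*\varphi$ give $|h'-h_0'|+|h'''|\le C/(\ell r^2)$. Hence
\begin{equation}\label{eq:hbounds}
 |h''(0)|+\int_0^\infty\bigl(|h'-h_0'|+|h'''|\bigr)\dd r\le\frac C\ell.
\end{equation}
Put $b(p)=-\int_0^\infty h'(r)\cos(pr)\dd r$. The function $-h_0'$ is convex
and decreases to zero, so its cosine transform is nonnegative. Thus
$b(p)\ge-C/\ell$ by \eqref{eq:hbounds}. Two integrations by parts also give
$|b(p)|\le C/(\ell p^2)$. For a universal $A$, the function
\[
 \tilde b(p)=b(p)+\frac A{\ell(1+p^2)}
\]
is therefore nonnegative and integrable.

\emph{Step 3.} The function $\tilde b$ is the cosine transform of
$-h'(r)+Ae^{-r}/\ell$. Fourier inversion and integration in $r$ give
\[
 w(r):=\frac{h(0)-h(r)}r+\frac A\ell\,\frac{1-e^{-r}}r
 =\frac2\pi\int_0^\infty\tilde b(p)\,\frac{\sin(pr)}{pr}\dd p.
\]
So $w$ is continuous and of positive type on $\RR^3$. Since $h'(0)=0$, we
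have $w(0)=A/\ell$. Apply positivity to the measure $\sum_i\delta_{x_i}-\rho$
and take the expectation in $\Gamma$. This yields
$I_\Gamma[w]\ge-\frac12w(0)\int\rho$. Both claims now follow from
\eqref{eq:LO} and
\[
 K(r)=\frac{1-h(0)}r+w(r)+\frac A\ell\,\frac{e^{-r}}r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
Take $\ell=R/4$, so that the cutoff \eqref{eq:chi} is supported in $B_R(0)$.
Put $\lambda=(1+A/\ell)^{-1}$ and $\cL_R=\cL_{\chi,\lambda}$. Since
$\Ts\ge\Phi$, the lower bound in \eqref{eq:sandwich} gives $\cL_R\ge\Phi$.
Next, $\lambda h/r=1/r-\lambda K$. If $\Gamma$ is optimal for $F(\rho)$,
then \eqref{eq:sandwich}, \eqref{eq:grad} and Lemma~\ref{lem:kernel} give
\[
 \cL_R(\rho)\le\Phi(\rho)+\frac C\ell\int\rho-\lambda I_\Gamma[K]
 \le\Phi(\rho)+\frac C\ell\,\cM(\rho).
\]
This proves \eqref{eq:main}. The functional $D+\cL_R$ is the sum of
\eqref{eq:convexpart} and the quadratic form with kernel $\lambda K/2$, so
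it is convex.

For \eqref{eq:kin}, take $\lambda=0$ and $\chi(x)=\prod_i\cos(\pi x_i/R)$ on
$[-R/2,R/2]^3$, extended by zero. The squares of its translates by
$(R/2)\mathbb Z^3$ sum to one, and
$\norm{\nabla\chi}_{L^2}^2=3\pi^2R^{-2}\norm\chi_{L^2}^2$.
Lemma~\ref{lem:local} gives all claims for $\mathcal T_R=\cL_{\chi,0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
First let $\Theta$ be $\Phi$ or $\Exc$. Fix $\sigma\in\cI$ of mass $1/k$,
supported in the unit ball. Let $\sigma_i=\sigma(\cdot-3iRe_1)$ for
$0\le i\le k$, and let $\rho_S=\sum_{i\in S}\sigma_i$. The orbitals
$\sqrt{\sigma_i}$ are orthogonal, so $\Ts(\rho_S)=\TW(\rho_S)$.
Proposition~\ref{prop:alternating}, applied to $G$, $D$ and $\TW$, gives
\begin{equation}\label{eq:alt}
 \sum_S(-1)^{|S|}(\Theta-G)(\rho_S)=\sum_S(-1)^{|S|}(F-\TW)(\rho_S).
\end{equation}
By \eqref{eq:light}, only the full set $S$ contributes on the right. For
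that set, the particle number $n$ has mean $1+1/k$, and all distances are at
most $4kR$. Since $n(n-1)/2\ge n-1$, every state with this density has
$W\ge1/(4k^2R)$. Hence \eqref{eq:alt} has modulus at least $1/(4k^2R)$. The
numbers $\cM(\rho_S)$ do not depend on $R$, so the lower bound follows.

To obtain large integer masses, let $m$ be a multiple of $k$. Take $m$
distant copies of this configuration, with the same $S$ in each copy.
Identity \eqref{eq:alt} remains valid. For the full set, the repulsion
within the copies is at least $m/(4k^2R)$. For the other sets, gluing the
copies shows that $F-\TW$ lies between zero and their mutual Hartree energy.
This energy tends to zero as the copies separate. Since $\cM$ is also
multiplied by $m$, the bound persists. The empty set contributes no error,
and the other masses $m|S|/k$ are integers of size at least $m/k$.

Now let $\Theta=\Ts$. Let $u$ be the normalized positive Dirichlet ground
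state of $\Omega=(0,3k+2)^3$. Choose nonnegative
$b_0,\ldots,b_k\in C_c^\infty(\Omega)$ with $\int b_iu^2=1$ whose supports
have mutual distances greater than $2$. Put
\[
 \rho_S=\frac q{k+1}\,u^2\Bigl(1+\sum_{i\in S}b_i\Bigr).
\]
For a proper subset $S$, the mass is at most $q$. One spatial orbital then
suffices, and $\Ts=\TW$. For the full set, the density $\rho$ has mass
greater than $q$. Write the one-body matrix of a minimizer as
$\sum_j|\psi_j\rangle\langle\psi_j|$. Then
\[
 \Ts(\rho)-\TW(\rho)=\sum_j\int_\Omega\rho\,|\nabla(\psi_j/\sqrt\rho)|^2.
\]
If this vanished, each $\psi_j$ would be $\sqrt\rho$ times a constant
spinor. The matrix would have rank at most $q$, and hence trace at most $q$,
which is a contradiction. So the difference is positive. Replacing $\rho_S$
by $R^{-3}\rho_S(\cdot/R)$ multiplies it by $R^{-2}$ and does not increase
$\cM$. Proposition~\ref{prop:alternating}, applied to $G$ and $\TW$,
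completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:canonical}]
Clearly $F\le\FL$. Write $\cA=\cA(\rho)$ and $\tau=N^{-1/70}$. Lieb's
variational principle \cite{Lieb81} states that an operator $0\le\gamma\le1$
of trace $N$ is the one-body matrix of an $N$-particle state with
$W\le D(\rho_\gamma)$. By \eqref{eq:LO} and the Lieb--Thirring inequality
$T(\Gamma)\ge c\int\rho_\Gamma^{5/3}$ \cite{LS},
\begin{equation}\label{eq:LOLT}
 I(\Gamma)\ge-C\int\rho_\Gamma^{4/3}
 \ge-C\Bigl(T(\Gamma)\int\rho_\Gamma\Bigr)^{1/2}.
\end{equation}
These facts give $\FL-F\le C\int\rho^{4/3}\le C(N\cA)^{1/2}$. We may
therefore assume that $N$ is large and $\cA\le\tau^{-2}N$. By
\eqref{eq:apriori} and \eqref{eq:LOLT}, a minimizer for $F(a\rho)$ with
$1\le a\le2$ has $T\le C\cA$ and $-C\cA\le I\le0$.

\emph{Step 1: a state with small number fluctuations.}
Put $\bar\rho=(1+\tau)\rho$ and $\bar n=(1+\tau)N$. Glue minimizers for
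$F(\rho)$ and $F(2\rho)$ with the constants $\chi_1^2=1-\tau$ and
$\chi_2^2=\tau$. This shows that $\Phi(\bar\rho)\le\Phi(\rho)+C\tau\cA$.

Let $\Gamma_*$ be a minimizer for $F(\bar\rho)$, and use \eqref{eq:chi} with
$\ell=1/\tau$. Since $I(\Gamma_*)\le0$, Lemma~\ref{lem:kernel} gives
$I_{\Gamma_*}[h/r]\le I(\Gamma_*)+C\tau\cA$. By Lemma~\ref{lem:local}, some
position of the family $(\chi_j)$ satisfies
$\sum_j\cE_1(\Gamma_*;\chi_j)\le\Phi(\rho)+C\tau\cA$. Glue copies of
$\Gamma_*$ with the cutoffs $\chi_1,\ldots,\chi_J$ to a quasi-free state of
density $\bar\rho$ with the cutoff $(\sum_{j>J}\chi_j^2)^{1/2}$. The last
piece has a nonpositive interaction term, and its kinetic term tends to zero
as $J\to\infty$. For large $J$ we obtain a state $\Gamma$ of density
$\bar\rho$ with
\begin{equation}\label{eq:nearopt}
 T(\Gamma)+I(\Gamma)\le\Phi(\rho)+C\tau\cA.
\end{equation}
Its particle number has variance $\bar n+\iint C_\Gamma$. Each $\chi_j$ has
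support of diameter at most $C\ell$. So \eqref{eq:pair} and
\eqref{eq:exchange} with $p=0$ give
\[
 \Var(n)\le\bar n+C\ell\sum_j\bigl(\cE_1(\Gamma_*;\chi_j)+D(\chi_j^2\bar\rho)\bigr)
 \le C\ell^{12/5}\cA^{6/5}.
\]
Here we used
$D(\sigma)\le C\norm\sigma_{L^{6/5}}^2\le C\ell^{7/5}\norm\sigma_{L^{5/3}}^2$
for $\sigma=\chi_j^2\bar\rho$. Thus $\omega=\Var(n)/N^2$ is at most
$C\tau^{-5}N^{-4/5}$. Since $D(\bar\rho)\le CN^{2/3}\int\rho^{4/3}$ and
$N^{-2/15}\le\tau^9$, it follows that
\begin{equation}\label{eq:omega}
 \omega\bigl(D(\bar\rho)+\cA\bigr)\le C\tau^4\cA.
\end{equation}

\emph{Step 2: fixing the particle number.}
Write $\Gamma=\sum_np_n\Gamma_n$ with normalized $n$-particle states, and
let $\EE$ denote the average with weights $p_n$. A subscript $n$ refers to
$\Gamma_n$. With $V=\EE D(\rho_n-\bar\rho)$, we have $I(\Gamma)=V+\EE I_n$.
Applying \eqref{eq:LOLT} in each sector and using \eqref{eq:nearopt}, we get
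\begin{equation}\label{eq:sectors}
 T(\Gamma)+V+\EE|I_n|\le C\cA.
\end{equation}
Let $p=\sum_{n<N}p_n\le\omega/\tau^2$ and $t=p/\tau\le1$. Put
\[
 \gamma'=t\gamma_\Gamma+(1-t)\sum_{n<N}p_n\gamma_n,\qquad
 m=\Tr\gamma',\qquad b=t+(1-t)p.
\]
Then $\gamma'\le b$ and $m\ge t\bar n\ge bN$, so $N\gamma'/m\le1$. If $p=0$,
the terms involving $\gamma'$ below are omitted.

Form the following mixture of $N$-particle states. For $n\ge N$, take the
partial trace of $\Gamma_n$ over $n-N$ particles, with weight
$(1-t)p_nn/\bar n$. With weight $m/\bar n$, take the state that Lieb's
principle assigns to $N\gamma'/m$. The weights sum to one, and the one-body
matrix of the mixture is $(N/\bar n)\gamma_\Gamma$. Its density is therefore
exactly $\rho$. With $x_n=(\bar n/n)1_{n\ge N}-1$, we obtain
\begin{equation}\label{eq:FLbound}
 \FL(\rho)\le T(\Gamma)+\frac{N^2}{\bar n^2}
 \Bigl(W(\Gamma)+\EE[x_nW_n]+\frac2bD(\rho_{\gamma'})\Bigr).
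\end{equation}

\emph{Step 3: the error terms.}
We have $\rho_{\gamma'}=b\bar\rho+(1-t)\sum_{n<N}p_n(\rho_n-\bar\rho)$, so
$D(\rho_{\gamma'})\le2b^2D(\bar\rho)+2pV$. Since $b\le2\omega/\tau^3$ and
$p/b\le\tau$, the last term in \eqref{eq:FLbound} is at most $C\tau\cA$.

For $n\ge N$, write $x_n=(\bar n-n)/\bar n+(\bar n-n)^2/(n\bar n)$. The
first summand has nonpositive mean on $\{n\ge N\}$, so $\EE x_n\le\omega$.
Also $x_n\le\tau$, $\EE x_n^2\le2\omega/\tau^2$ and
$\EE[nx_n^2]\le2N\omega/\tau^2$. Expand $W_n=D(\rho_n)+I_n$ around
$\bar\rho$. The Cauchy--Schwarz inequality and \eqref{eq:LOLT} give
\begin{align*}
 \EE[x_nW_n]\le{}&\omega D(\bar\rho)
 +2\bigl(D(\bar\rho)\,V\,\EE x_n^2\bigr)^{1/2}\\
 &+\tau\bigl(V+\EE|I_n|\bigr)+C\bigl(T(\Gamma)\,\EE[nx_n^2]\bigr)^{1/2}.
\end{align*}
This is at most $C\tau\cA$ by \eqref{eq:omega} and \eqref{eq:sectors}.
Finally, $(N/\bar n)^2W(\Gamma)\le D(\rho)+I(\Gamma)+C\tau\cA$. Combining
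\eqref{eq:FLbound} with \eqref{eq:nearopt} proves
$\FL(\rho)\le F(\rho)+C\tau\cA$. The second assertion follows from
\eqref{eq:main}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:transfer}}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
By Theorem~\ref{thm:near} with range $L/4$, Theorem~\ref{thm:abstract}(ii)
applies with $a=CL^{-\alpha}$. This proves (i) and (ii). For $L=4R$, every
fragment lies in a cube of side $8R$. Then (ii) and \eqref{eq:overlap} give
\[
 \err{G-\Theta}_\infty\le27\,\err{G-\Theta}_{8R}+CR^{-\alpha}.
\]
Theorem~\ref{thm:optimal} with $k=2$ bounds $R^{-\alpha}$ by
$c_2^{-1}\err{G-\Theta}_{8R}$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:energy}]
Stability of matter \cite{LS} gives
$\frac12T(\Gamma)+W(\Gamma)+\int v\rho_\Gamma+U\ge-C_{Z,q}(\nu+J)$ for all
states of mean particle number $\nu$. The Lieb--Thirring inequality gives
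$\frac12T(\Gamma)\ge\cM(\rho_\Gamma)-C\nu$. Hence
$H(\rho)=F(\rho)+\int v\rho+U$ satisfies $\cM\le H+B$ at mass $\nu$, with
$B=C_{Z,q}(\nu+J)$. The corresponding quantity for $\widehat F$ lies between
$(1-\eta)H-\eta B$ and $(1+\eta)H+\eta B$. Taking infima proves the claim.
\end{proof}

\subsection{Proofs for Section~\ref{sec:learning}}

The functional $F$ is discontinuous in the norm of $X$ \cite{LO}. We need
its continuity in a stronger topology.

\begin{lemma}\label{lem:continuity}
If $u_n\to u$ in $H^1(\RR^3)$ and $u_n\ge0$, then $F(u_n^2)\to F(u^2)$.
\end{lemma}

\begin{proof}
We first show that $m\in H^1$ and $0\le m\le u$ imply
\begin{equation}\label{eq:monotone}
 (F-\TW)(m^2)\le(F-\TW)(u^2).
\end{equation}
Take a minimizer for $F(u^2)$, with one-body matrix
$\sum_j|\psi_j\rangle\langle\psi_j|$. The vector $\psi=(\psi_j)$ has modulus
$u$. Localize the state by the contraction $m/u$, defined as zero where
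$u=0$. This gives the density $m^2$ and does not increase the repulsion. For
$a>0$, put $u_a=(u^2+a^2)^{1/2}$. The vector $(\psi,a)/u_a$ has unit length,
so
\[
 |\nabla(m\psi/u_a)|^2
 \le|\nabla m|^2+\frac{m^2}{u_a^2}\bigl(|\nabla\psi|^2-|\nabla u_a|^2\bigr)
 \le|\nabla m|^2+|\nabla\psi|^2-|\nabla u_a|^2.
\]
Integrating and letting $a\downarrow0$ proves \eqref{eq:monotone}, by weak
lower semicontinuity of the Dirichlet integral.

Put $m_n=\min\{u,u_n\}$. Then $m_n\to u$ in $H^1$, and \eqref{eq:monotone}
gives $\limsup F(m_n^2)\le F(u^2)$. For $0<t<1$, define $w_n\ge u_n$ by
$u_n^2=(1-t)m_n^2+tw_n^2$. It is a Lipschitz function of $(u_n,m_n)$, and
where $u_n>0$,
\[
 \nabla w_n=\frac{u_n}{tw_n}\nabla u_n-\frac{(1-t)m_n}{tw_n}\nabla m_n.
\]
Both fractions are bounded by $1/t$. After passing to a subsequence, their
difference tends to one almost everywhere on $\{u>0\}$. Dominated
convergence gives $\limsup\norm{w_n}_{H^1}\le\norm u_{H^1}$. By
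\eqref{eq:apriori}, $\limsup F(w_n^2)\le B$ for some $B$ independent of $t$.
Convexity now yields $\limsup F(u_n^2)\le(1-t)F(u^2)+tB$. Let
$t\downarrow0$ and use lower semicontinuity. The argument applies to every
subsequence, so the whole sequence converges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
Choose $L$ so that the error in Theorem~\ref{thm:transfer}(i) for
$\Theta=\Phi$ is at most $\delta\cM/2$. By translation invariance and
\eqref{eq:light},
\begin{equation}\label{eq:networkerror}
 |F_\NN(\rho)-F(\rho)|\le\frac\delta2\,\cM(\rho)
 +\sum_{\rho_Q\text{ heavy}}(F-\NN)(\rho_Q).
\end{equation}
By \eqref{eq:overlap}, the sum has at most $27\cM(\rho)$ terms.

The functions $\sqrt{\rho_Q}$, for $\rho\in\cC$ and all $Q$, have compact
closure in $H^1(\RR^3)$. Squaring maps this closure homeomorphically onto a
compact set $\mathcal K\subset X$. By Lemma~\ref{lem:continuity}, the
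restriction of $F$ to $\mathcal K$ is continuous. Put $\kappa=\delta/108$.
Dini's theorem gives an $\epsilon$ with $F-F^\epsilon\le\kappa/2$ on
$\mathcal K$.

The convex functional $F^\epsilon$ lies between $0$ and
$\norm\cdot_X^2/(2\epsilon)$, so it is Lipschitz on bounded sets. Hence
$F^\epsilon(\sigma')-h_\sigma(\sigma')\le\Lambda\norm{\sigma'-\sigma}_X$ for
all $\sigma,\sigma'\in\mathcal K$ and some $\Lambda>0$. Partition
$\mathcal K$ into finitely many Borel cells, say $m$ of them, of diameter at
most $\kappa/(2\Lambda)$. Then $F-\NN\le\kappa$ on every cell that contains
a training fragment. Taking one fragment from each cell that contains one
proves (i), by \eqref{eq:networkerror}.

For (ii), let $B=1+\max_{\mathcal K}F$. With probability at least
$1-m\exp(-M\kappa/(Bm))$, the sample meets every cell of $\pi_\mu$-measure
at least $\kappa/(Bm)$. This probability is at least $1-\beta$ when
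$M\ge M_0\log(2/\beta)$, for an $M_0$ that depends only on $B$, $m$ and
$\kappa$. The remaining cells have total measure at most $\kappa/B$, and
$F-\NN\le B$ on them. Thus $\int(F-\NN)\dd\pi_\mu\le2\kappa$. Integrating
\eqref{eq:networkerror} with respect to $\mu$ gives the bound
$(\delta/2+54\kappa)\int\cM\dd\mu=\delta\int\cM\dd\mu$.
\end{proof}

\end{document}
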